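\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mbox{SIMPLE-REGRET}}
\DeclareMathOperator{\Regret}{Regret}

\title{Pessimistic regret minimization via a cost shift:\\
a simple proof of membership in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a predictor of objective coefficients so that the resulting decisions
have small regret is a pessimistic bilevel optimization problem. Bucarey,
Calder\'on, Mu\~noz and Semet proved that, for linear predictors and a polytope
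of decisions, its decision version belongs to NP. We give a shorter and more
elementary proof. Subtracting the true cost from the predicted cost turns the
pessimistic problem into an optimistic one with the same optimal value. The
follower's optimality conditions then provide a certificate that is checked by
substitution. Neither strict complementarity nor a polynomial-time algorithm for
linear programming is needed. As a complement, we adapt a reduction of Blum and
Rivest to confirm the conjecture of Bucarey et al.\ that it is NP-hard to decide
whether zero regret can be achieved.
\end{abstract}

\section{Introduction}

When the costs of an optimization problem must be predicted from data, it is
natural to judge the predictor by the decisions it leads to. In
\emph{decision-focused learning}, this is measured by the \emph{regret}: how much
more those decisions cost than the best ones in hindsight. If a prediction has
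several optimal decisions, the worst of them is charged \cite{EG}.

Asking for a predictor of small regret therefore involves two quantifiers: is
there a predictor \emph{all} of whose optimal decisions are good? Bucarey,
Calder\'on, Mu\~noz and Semet \cite{BCMS} showed that, for linear predictors, this
question is nevertheless in NP. They replace a good predictor by one of
polynomial size with exactly the same optimal faces, and they evaluate its regret
by solving linear programs.

Here we remove the universal quantifier at the outset, so that no optimal face
has to be described, preserved or computed. This note contains (i) a simpler
proof of their theorem, with no additional assumption; (ii) as a by-product, an
exact optimistic reformulation of regret minimization; and (iii) a short,
independent proof of NP-hardness for the threshold zero, which was conjectured
in \cite{BCMS}.

\subsection{Problem setting}\label{sec:setting}

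We keep the notation of \cite{BCMS}. Let $V=\{v\in\R^n : Av\ge b\}$ be non-empty
and bounded, and let $a_j^\top$ be the $j$-th row of $A$. For $d\in\R^n$, write
\[
z^*(d):=\min_{v\in V} d^\top v, \qquad V^*(d):=\{v\in V : d^\top v=z^*(d)\}.
\]
The data are features $x^i\in\R^K$ and true costs $c^i\in\R^n$, for
$i\in[N]:=\{1,\dots,N\}$. A matrix $\omega\in\R^{n\times K}$ predicts the costs
$\omega x^i$ and incurs
\[
\Regret(\omega):=\frac1N\sum_{i\in[N]}
\Big(\max_{u\in V^*(\omega x^i)} (c^i)^\top u-z^*(c^i)\Big).
\]

Recall that $V$ has finitely many vertices and that every $V^*(d)$ contains one.
Beyond this, we use two textbook facts
\cite[Corollary~7.1g and Theorem~10.1]{Schrijver}.
\begin{description}
\item[Duality.] For every $d\in\R^n$,
$z^*(d)=\max\{b^\top\rho : A^\top\rho=d,\ \rho\ge0\}$. Consequently, a point
$v\in V$ lies in $V^*(d)$ if and only if there is $\rho\ge 0$ with $A^\top\rho=d$
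such that, for each $j$, $\rho_j=0$ or $a_j^\top v=b_j$.
\item[Small solutions.] If a finite system of rational linear equations and weak
inequalities has a real solution, then it has a rational solution whose binary
size is polynomial in the size of the system.
\end{description}

\subsection{The role of the shift}

Take $V=[0,1]$ and the single observation $x^1=c^1=1$, for which the correct
decision is $v=0$. The regret is zero exactly when $\omega>0$. Exhibiting one good
optimal decision does not certify this: the condition $0\in V^*(\omega)$ says
only that $\omega\ge0$, and at $\omega=0$ the wrong decision $v=1$ is optimal too.

Now subtract the true cost from the prediction. The condition
$0\in V^*(\omega-1)$ says that $\omega\ge1$. Every such $\omega$ has zero regret,
and every $\omega$ of zero regret meets the condition after it is scaled up. Our
proof consists in checking these two statements in general.

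\subsection{Literature review}

\paragraph{Bilevel optimization.}
Perturbing the follower's objective against the leader is an old idea. It
underlies Molodtsov's method, developed by Loridan and Morgan \cite{LM}, which
approximates a pessimistic problem by a sequence of optimistic ones. Zeng
\cite{Zeng} gave an exact reduction to the optimistic case; see also \cite{PS}.
His reduction places the follower's objective in a constraint, which in our
setting is bilinear. Buchheim \cite{Buchheim} proved that linear bilevel
optimization is in NP. His theorem does not cover a follower whose cost vector
is chosen by the leader, but we finish with the same standard device: fixing a
combinatorial choice so that the optimality conditions become linear.

\paragraph{Decision-focused learning.}
Elmachtoub and Grigas \cite{EG} noted that the regret is invariant under positive
scaling of the prediction $\hat c$. In deriving their SPO+ surrogate, they bound
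the regret by optimizing $\alpha\hat c-c$ over $V$, and this bound becomes tight
as $\alpha\to\infty$. The same mechanism is behind the ramp loss in structured
prediction \cite{Do,MK}. Thus the shift itself is not new. Our observation is that
it gives an NP certificate: over a polytope a finite scale is exact, and this
scale can be absorbed into $\omega$.

The only earlier proof of membership in NP that we know is the one in
\cite[Section~2.1]{BCMS}. From it we retain the rescaling of $\omega$ and the
appeal to small solutions of a linear system.

\section{Complexity results}

We first prove the theorem of \cite{BCMS} and then turn to hardness. Neither
argument depends on the other.

\subsection{Membership in NP}

\begin{definition}
An instance of $\SR$ consists of rational data $(x^i,c^i)_{i\in[N]}$, a rational
system $Av\ge b$ describing a non-empty polytope $V$, and a rational number $M$.
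It is a ``Yes'' instance if $\Regret(\omega)\le M$ for some real matrix $\omega$.
\end{definition}

\begin{theorem}[\cite{BCMS}]\label{thm:NP}
$\SR$ belongs to NP.
\end{theorem}

\begin{proof}
We claim that the answer is ``Yes'' if and only if there are $\omega$ and
$v^1,\dots,v^N$ with
\begin{equation}\label{eq:shift}
v^i\in V^*(\omega x^i-c^i)\quad\forall i,
\qquad
\frac1N\sum_{i\in[N]}\big((c^i)^\top v^i-z^*(c^i)\big)\le M.
\end{equation}
Suppose \eqref{eq:shift} holds. For every $u\in V^*(\omega x^i)$, the optimality
of $v^i$ and then that of $u$ give
\begin{equation}\label{eq:key}
(c^i)^\top(u-v^i)\ \le\ (\omega x^i)^\top(u-v^i)\ \le\ 0,
\end{equation}
so $\Regret(\omega)\le M$. Conversely, suppose $\Regret(\hat\omega)\le M$. A
vertex that is strictly worse than another for the cost $\hat\omega x^i$ remains
so for the cost $t\hat\omega x^i-c^i$ once $t$ is large. There are finitely many
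vertices and indices $i$, so one $t$ serves for all. Put $\omega=t\hat\omega$ and
choose vertices $v^i\in V^*(\omega x^i-c^i)$. Then $v^i\in V^*(\hat\omega x^i)$,
so \eqref{eq:shift} holds. This proves the claim.

By duality, \eqref{eq:shift} holds if and only if there are
$\rho^i,\sigma^i\ge0$ such that
\begin{subequations}\label{eq:cert}
\begin{align}
&Av^i\ge b,\qquad A^\top\rho^i=\omega x^i-c^i,\qquad A^\top\sigma^i=c^i
  &&\forall i,\\
&\rho^i_j=0\quad\text{or}\quad a_j^\top v^i=b_j
  &&\forall i,j,\label{eq:or}\\
&\textstyle\sum_{i\in[N]}\big((c^i)^\top v^i-b^\top\sigma^i\big)\le NM.
\end{align}
\end{subequations}
Given a solution, keep from each alternative in \eqref{eq:or} an equation that it
satisfies. What remains is a feasible rational linear system in
$(\omega,v,\rho,\sigma)$ of polynomial size, so it has a solution of polynomial
size. This solution is the certificate: the verifier checks
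$\rho,\sigma\ge0$ and \eqref{eq:cert} by substitution.
\end{proof}

The proof in \cite{BCMS} also uses duality and small solutions, but it needs
three further ingredients. It describes each optimal face by the support of a
dual solution in the relative interior of the dual optimal face, which rests on
strict complementarity. It then shows that the new predictor has the same optimal
faces. Finally, its verifier optimizes over these faces, which requires a
polynomial-time algorithm for linear programming. The equivalence with
\eqref{eq:shift} replaces all three. No bound on $t$ is needed, since $t$ does not
occur in \eqref{eq:cert}.

By \eqref{eq:key}, the matrix $\omega$ in our certificate is itself a
polynomial-size predictor of regret at most $M$, although its optimal faces may
differ from those of $\hat\omega$. We used only that each prediction is a rational
linear function of the parameters, so the proof also covers matrix features $X^i$
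with predictions $X^i\omega$. If one wants the hypotheses on $V$ to be certified
as well, then $v^1$ shows that $V$ is non-empty, and small non-negative solutions
of the $2n$ systems $A^\top y=\pm e_k$, where $e_k$ is the $k$-th unit vector, show
that it is bounded.

The argument has the following form for the optimization problem.

\begin{corollary}\label{cor:opt}
The regret takes finitely many values, and
\[
\min_\omega\Regret(\omega)=
\min_{\omega,v}\Big\{\frac1N\sum_{i\in[N]}\big((c^i)^\top v^i-z^*(c^i)\big)
\ :\ v^i\in V^*(\omega x^i-c^i)\ \ \forall i\Big\}.
\]
Both minima are attained. If $(\omega,v)$ is optimal on the right, then $\omega$
is optimal on the left.
\end{corollary}

\begin{proof}
Each maximum in the definition of the regret is taken over a face of $V$, so it
is attained at a vertex of $V$. Hence the regret takes finitely many values; let
$M$ be the least. By the claim above, some feasible pair on the right has value
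at most $M$. By \eqref{eq:key}, every feasible pair $(\omega,v)$ has value at
least $\Regret(\omega)\ge M$.
\end{proof}

The finiteness of the set of values and the attainment on the left were proved in
\cite{BCMS}.

\subsection{The zero-regret case}

Hardness of $\SR$ is known through its connection with the 0-1 loss
\cite{EG,BCMS}. For $M=0$, Bucarey et al.\ give a polynomial-time algorithm when
every $V^*(c^i)$ is a single point, and they conjecture NP-hardness without this
assumption \cite[Section~2.2]{BCMS}. The reduction of Blum and Rivest \cite{BR}
for intersections of two halfspaces adapts to prove this.

\begin{proposition}\label{prop:hard}
$\SR$ is NP-hard, even when $M=0$ and $V$ is the triangle
$\{v\in\R^2 : v\ge0,\ v_1+v_2\le1\}$.
\end{proposition}

\begin{proof}
We reduce from the NP-complete problem SET SPLITTING \cite[Problem SP4]{GJ}:
given a family $\mathcal S$ of non-empty subsets of $[K]$, can $[K]$ be colored
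with colors $1$ and $2$ so that no $S\in\mathcal S$ is monochromatic? For each
$k\in[K]$, create an observation with $x=e_k$ and $c=(-1,-1)^\top$. For each
$S\in\mathcal S$, create one with $x=\sum_{k\in S}e_k$ and $c=(1,1)^\top$.

The regret is at most zero exactly when $V^*(\omega x)\subseteq V^*(c)$ for every
observation. For the first kind, this says that the origin is not optimal for
$\omega x$. For the second, it says that the origin is the only optimum. Thus
$\Regret(\omega)\le0$ if and only if
\begin{equation}\label{eq:split}
\min\{\omega_{1k},\omega_{2k}\}<0\quad\forall k\in[K],
\qquad
\sum_{k\in S}\omega_{rk}>0\quad\forall S\in\mathcal S,\ r\in\{1,2\}.
\end{equation}
If \eqref{eq:split} holds, give each $k$ a color $r$ with $\omega_{rk}<0$. No $S$
is entirely of color $r$, since its sum would then be negative. Conversely, given
a valid coloring, put $\omega_{rk}=-1$ if $k$ has color $r$, and $\omega_{rk}=K$
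otherwise. In \eqref{eq:split}, every minimum is then $-1$ and every sum is at
least $K-(K-1)>0$.
\end{proof}

Theorem~\ref{thm:NP} and Proposition~\ref{prop:hard} together give the following.

\begin{corollary}
$\SR$ is NP-complete, and so is its restriction to $M=0$.
\end{corollary}

\section{Conclusions}

A single decision that is optimal for $\omega x^i-c^i$ bounds the true cost of
every decision that is optimal for $\omega x^i$, and the bound is exact once
$\omega$ is scaled up. Membership in NP then follows from duality and the
existence of small solutions alone. The argument depends on the freedom to scale.
If $\omega$ is confined to a bounded set, the optimistic problem of
Corollary~\ref{cor:opt} still bounds the optimal regret from above, but it need
not be exact.

\end{document}
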